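# BEST POSSIBLE BOUNDS FOR APPROXIMATE ZEROS OF QUADRATICALLY CONVERGENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chen gave two conditions for a point to be an approximate zero of an entire function of one complex variable under an analytic, quadratically convergent iteration $z+M(f(z),f'(z))$. We find the best possible bound in each condition, for every value of its parameter. For the first condition we also find the best bound for each individual algorithm. These bounds come from two stronger tests, in which the nonlinearity of the function and the departure of the algorithm from Newton's method appear as separate terms. The sum of the two terms controls the rate of convergence.

## 1. INTRODUCTION

A point estimate uses data at a starting point to certify that an iteration converges quadratically from its first step. Such a starting point is called an approximate zero. For an entire function $f$ with $f'(z_0)\ne0$, the usual data are

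$$\beta=\left|\frac{f(z_0)}{f'(z_0)}\right|,\qquad \gamma=\sup_{j\ge2}\left|\frac{f^{(j)}(z_0)}{j!\,f'(z_0)}\right|^{1/(j-1)},\qquad \alpha=\beta\gamma .$$

Smale [10] showed that $\alpha<0.1307$ suffices for Newton's method. Rheinboldt [7] enlarged the constant, and Kim [5] and Curry [2] treated methods of higher order. Wang and Han [11] found the sharp constants for Newton's method by a majorant argument (see also [6]). They are $(13-3\sqrt{17})/4$ for Smale's rate of convergence and

$$\alpha_*=3-2\sqrt2=0.171572\ldots$$

for convergence itself.

Chen [1] considered all analytic, quadratically convergent iterations $z+M(f(z),f'(z))$. He measured the algorithm by a number $r\ge1$, computed from the derivatives of $M$ at $(0,f'(z_0))$, and by the supremum $K_M$ of $r$ over all values of $f'(z_0)$. The definitions are recalled in §2.

**Theorem (Chen).** *There are positive functions $t_1^*$ and $t_2^*$ such that $z_0$ is an approximate zero of $f$ with respect to $M$ if*

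$$K_M<\infty\ \text{ and }\ (\gamma+1)\beta<t_1^*(K_M),\qquad\text{or if}\qquad(\gamma+1)\beta<t_2^*(r).$$

Chen's experiments indicated that the bounds are conservative. He asked for better ones, and he asked whether Newton's method is optimal in this class.

The closest later work known to us concerns inexact Newton methods. Guo [4] and Shen and Li [9] give semilocal convergence criteria, and Sharma, Du and Yap [8] give a point estimate that allows for rounding errors. Ferreira and Svaiter [3] prove linear convergence for $\alpha<\alpha_*$ under a fixed relative residual tolerance. These results assume that the error of each step is controlled. We know of no earlier determination of the best bounds in Chen's theorem.

We have two aims. The first is to separate the function from the algorithm. We show that either of the conditions

$$\frac{\alpha}{\alpha_*}+\frac{\beta}{R}<1,\qquad\qquad \frac{\alpha}{\alpha_r}+r(r+1)\beta<1$$

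suffices. Here $R$, assumed positive, is a radius determined by the action of the algorithm on linear functions, and $\alpha_r\sim1/(2r)$ is explicit. Chen's conditions force $\alpha<1/(2K_M^2)$ and $\alpha<1/(2r^2)$, respectively. Thus the admissible range of $\alpha$ changes by an unbounded factor.

The second aim is to prove that the resulting bounds on $(\gamma+1)\beta$ are best possible for all $K_M$ and all $r$. For Newton's method itself we recover the constant of Wang and Han. Chen's question on optimality is discussed in §6.

We use the majorant function of [11], and invariant regions defined by bounds on position and residual as in [3]. In [3] the error of each step is added to the residual of the majorant. We instead keep the iterates in a tube of fixed width around the exact Newton orbit, so that the errors do not accumulate. The rate then comes from Schwarz's lemma, applied to the constant term of $f$.

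## 2. NOTATIONS AND STATEMENTS OF THE RESULTS

Throughout, $f$ is entire and $f'(z_0)\neq0$. As in [1], an *algorithm* is an analytic function $M:\mathbb C\times(\mathbb C\setminus\{0\})\to\mathbb C$ with

$$M(0,v)=0,\qquad \frac{\partial M}{\partial u}(0,v)=-\frac1v .$$

Its iterates are $z_{k+1}=z_k+M(f(z_k),f'(z_k))$. Newton's method is $M(u,v)=-u/v$.

**Definition** ([1]). The point $z_0$ is an *approximate zero* of $f$ with respect to $M$ if the iterates are defined and there are positive numbers $a_k$, with $a_0<1$ and $a_{k+1}\le a_k^2$, such that $|f(z_{n+k})|\le a_k^{2^n-1}|f(z_k)|$ for all $n,k\ge0$.

Chen's parameters are

$$\tau_M(v)=\sup_{j+k\ge1}\left|\frac{\partial_u^j\partial_v^kM(0,v)}{j!\,k!}\right|^{\frac1{j+k}},\qquad r=|f'(z_0)|\,\tau_M(f'(z_0)),\qquad K_M=\sup_{v\ne0}|v|\,\tau_M(v).$$

For $v_0\ne0$, let $R_M(v_0)\in[0,\infty]$ be the supremum of the numbers $R\ge0$ such that

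$$|u+vM(u,v)|\le|u|\quad\text{whenever }|u|\le R|v|\text{ and }|v-v_0|<|v_0|.$$

The inequality says that one step from $0$ does not increase the residual of the linear function $u+vz$. Put $R_M=\inf_{v_0\neq0}R_M(v_0)$.

**Theorem 1.** *Suppose that $R_M(f'(z_0))>0$ and*

$$\Theta:=\frac{\alpha}{\alpha_*}+\frac{\beta}{R_M(f'(z_0))}<1 .$$

*Then the iterates are defined, they converge to a simple zero of $f$, and*

$$|f(z_{k+1})|\le\Theta^{2^k}|f(z_k)|,\qquad |z_{k+1}-z_k|\le2\beta\,\Theta^{2^k-1},\qquad k\ge0. \tag{2.1}$$

*In particular, $z_0$ is an approximate zero.*

For the last assertion, take $a_k=a_0^{2^k}$ with any positive $a_0\in[\Theta,1)$.

For example, $M(u,v)=-u/v+u^2/v^2$ has $R_M=1$, so $5.83\,\alpha+\beta<1$ suffices. The condition in [1] is approximately $10.94\,(\alpha+\beta)<1$.

The next theorem uses exactly the data of Chen's second condition. Let

$$\alpha_r=3-2\sqrt{\frac r{r+1}}-\sqrt{\frac{r+1}r},\qquad r\ge1 .$$

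This decreases from $\alpha_1=\alpha_*$, and $2r\alpha_r\to1$ as $r\to\infty$.

**Theorem 2.** *For every algorithm $M$, the conclusions of Theorem 1 hold if*

$$\Theta:=\frac{\alpha}{\alpha_r}+r(r+1)\beta<1 .$$

Call $T\ge0$ a *valid bound* for a class of triples $(M,f,z_0)$ if, within that class, $(\gamma+1)\beta<T$ implies that $z_0$ is an approximate zero. For $K\ge1$ put

$$C_j(K)=\inf_{k\ge0}K^{j+k}\Big/\binom{j+k-1}{k},\qquad R(K)=\sup\Big\{R\ge0:\ \sum_{j\ge2}C_j(K)R^{j-1}\le1\Big\}.$$

**Theorem 3.**

(a) *For a fixed algorithm $M$, the largest valid bound is $\min\{\alpha_*,R_M\}$. It is positive if and only if $K_M<\infty$.*

(b) *For the algorithms with a given finite value $K_M=K\geq1$, the largest valid bound is $\min\{\alpha_*,R(K)\}$. Here $R(1)=\infty$, and $\frac1{K(K+1)}\le R(K)\le\frac1{K(K-1)}$ for $K>1$.*

(c) *For the triples with a given value $r\ge1$, the largest valid bound is $\min\{\alpha_r,\frac1{r(r+1)}\}$.*

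(d) *Let $A,B>0$ and $A+B>1$. For every sufficiently large $r$ there is a triple with this value of $r$, with $\alpha/\alpha_r=A$ and with $r(r+1)\beta=B$, for which $z_0$ is not an approximate zero.*

Parts (b) and (c) give the best possible replacements for $t_1^*$ and $t_2^*$. By part (a), Chen's hypothesis $K_M<\infty$ is necessary for any positive bound that is independent of $f$ and $z_0$. Part (d) shows that the whole boundary line in Theorem 2 becomes exact as $r\to\infty$.

## 3. PROOF OF THEOREM 1

The lemmas of this section serve for both Theorems 1 and 2. The first reduces (2.1) to the weaker statement that the iterates are defined and

$$\inf_k|f'(z_k)|>0,\qquad |f(z_{k+1})|\le|f(z_k)|,\qquad|z_{k+1}-z_k|\le2\beta\quad(k\ge0). \tag{3.1}$$

**Lemma 3.1.** *Let $\Theta$ be defined as in Theorem 1 or as in Theorem 2. If $\Theta<1$ always implies* (3.1), *then that theorem holds.*

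*Proof.* For complex $\lambda$ with $|\lambda|\Theta<1$, put $f_\lambda=f+(\lambda-1)f(z_0)$. Passing to $f_\lambda$ leaves $f'$ unchanged and multiplies $\alpha$, $\beta$ and $\Theta$ by $|\lambda|$. So (3.1) holds for $f_\lambda$. Its iterates $z_k(\lambda)$ and residuals $u_k(\lambda)=f_\lambda(z_k(\lambda))$ are analytic in $\lambda$.

Since $M(u,v)+u/v$ is divisible by $u^2$, Taylor's formula gives $u_{k+1}=u_k^2Q_k$ with $Q_k$ analytic in $\lambda$. As $u_0=\lambda f(z_0)$, the function $u_k$ vanishes to order at least $2^k$ at $0$. The same is true of $u_kQ_k$, which is bounded by $1$ because of (3.1). Likewise $(z_{k+1}-z_k)/\lambda$ is bounded by $2\beta$ and vanishes to order at least $2^k-1$.

Schwarz's lemma at $\lambda=1$ now gives (2.1). Hence the iterates converge to a zero, which is simple by (3.1). $\square$

If $f(z_0)=0$, then (3.1) is trivial. Otherwise put $u_0=f(z_0)$, $v_0=f'(z_0)$ and

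$$z=z_0-xu_0/v_0,\qquad F(x)=-f(z)/u_0 .$$

Then $F(0)=-1$, $F'(0)=1$ and $|F^{(j)}(0)|/j!\le\alpha^{j-1}$ for $j\geq2$. The iteration starts at $x_0=0$ and takes the form

$$x^+=x-w+E,\qquad w=\frac{F(x)}{F'(x)},\qquad |E|=\frac1\beta\left|M(u,v)+\frac uv\right|,$$

where $u=-u_0F(x)$ and $v=v_0F'(x)$.

Fix numbers $\theta$, $a$, $b$ with

$$0<\theta<1,\qquad a=\theta\alpha_*\ge\alpha,\qquad0<b\le1-\theta. \tag{3.2}$$

Let $\varphi(t)=at^2/(1-at)$ and $H(t)=t-\varphi(t)$. Comparison of Taylor coefficients gives, for $|x|<1/a$,

$$|F(x)+1-x|\le\varphi(|x|),\qquad|F'(x)-1|\le\varphi'(|x|),\qquad|F''(x)|\le\varphi''(|x|). \tag{3.3}$$

With $s=1-1/\sqrt2$ we have $\alpha_*=2s^2$ and

$$1-\theta H(t)=\frac{(s-at)^2}{s^2(1-at)}. \tag{3.4}$$

The concave function $H$ increases from $0$ to $1/\theta$ on $[0,s/a]$. Let $t_*>1$ be the point of this interval where $H(t_*)=1$. Since $H'\le1$ and $b<1/\theta-1$, we have $t_*+b<s/a$.

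For $1\le t\le t_*$ define

$$\rho=1-H(t),\qquad\eta=\frac{\rho}{H'(t)},\qquad t^+=t+\eta,\qquad g=1-\theta H(t+b),$$

$$\ell=\frac{\varphi''(t+b)}{H'(t+b)},\qquad X=\ell\eta,\qquad Y=\ell b,\qquad\kappa=X+\frac Y2 .$$

By concavity, $t^+\le t_*$. The following scalar estimates are proved in the appendix.

**Lemma 3.2.** *For $1\le t\le t_*$:*

(a) $X\le\theta\rho/(2g)$ *and* $Y\le2ab/g$;

(b) $\eta\le2\theta/5$, $X\le\theta^2/2$ *and* $Y\le\min\{\theta/2,\,1/3\}$.

Let $S(t)$ be the set of points within distance $b$ of some $p$ with $|p|\le t$ and $|F(p)|\le1-H(t)$. These sets form the tube.

**Lemma 3.3.** *Let $1\le t\le t_*$ and $x\in S(t)$.*

(a) *We have $|F'(x)|\ge H'(t+b)\ge H'(t_*+b)>0$, and*
$$|x-w|\le t^++\kappa b,\qquad|w|\le\eta+(1+\kappa)b .$$

(b) *If $|E|\le(1-\kappa)b$, then $x^+\in S(t^+)$ and $|x^+-x|\le\eta+2b\le2$.*

(c) *If $|x'|\le t^++b$, then*
$$|F(x')-F(x)-F'(x)(x'-x)|\le\tfrac59\,\ell\,|F'(x)|\,|x'-x|^2 .$$

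*Proof.* The bound on $F'$ follows from (3.3). Let $N$ be the Newton map of $F$, and let $p$ be as in the definition of $S(t)$. Then $|N(p)-p|\le\eta$, so $|N(p)|\le t^+$, and

$$|F(N(p))|\le\eta^2\int_0^1(1-\sigma)\varphi''(t+\sigma\eta)\,d\sigma=1-H(t^+).$$

Moreover,

$$N(x)-N(p)=\frac{F(p)-F(x)-F'(x)(p-x)}{F'(x)}+\frac{F(p)}{F'(p)}\cdot\frac{F'(x)-F'(p)}{F'(x)} .$$

Hence $|N(x)-N(p)|\le\ell b^2/2+\eta\ell b=\kappa b$. Since $N(x)=x-w$, this gives (a). In (b) it gives $|x^+-N(p)|\le b$, and the assertions follow.

For (c), recall that $\varphi''(t)=2a(1-at)^{-3}$ and $1-a(t^++b)\ge1/\sqrt2$. Therefore

$$\frac{\varphi''(t^++b)}{\varphi''(t+b)}\le(1+\sqrt2\,a\eta)^3\le(1+0.4\sqrt2\,\alpha_*)^3<\frac43 .$$

By convexity of $\varphi''$, it follows that $|F''(x+\sigma(x'-x))|\le(1+\sigma/3)\varphi''(t+b)$ for $0\le\sigma\le1$. Now use Taylor's formula, the value $\int_0^1(1-\sigma)(1+\sigma/3)\,d\sigma=5/9$, and $\varphi''(t+b)\le\ell|F'(x)|$. $\square$

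**Lemma 3.4.** *We have $\varphi(1+b)\le2a(1+b)$. If $|E|\le b$ at the first step, then $x_1\in S(1)$, $|x_1|\le2$ and $|F(x_1)|\le|F(0)|$.*

*Proof.* By (3.2), $a(1+b)\le\alpha_*(1-b^2)\le(1-b)/2$, which gives the first inequality. Since $x_1=1+E$ and $|F(1)|\le\varphi(1)=1-H(1)$, we may take $p=1$. Finally,

$$|F(x_1)|\le b+\varphi(1+b)\le b+4\alpha_*\theta\le1.\qquad\square$$

*Proof of Theorem 1.* Choose $\theta$ with $\alpha/\alpha_*<\theta<1-\beta/R_M(v_0)$, and put $b=1-\theta$. Then $R=\beta/b$ is smaller than $R_M(v_0)$. Schwarz's lemma, applied to $u\mapsto(u+vM(u,v))/u$, gives $|M(u,v)+u/v|\le|u/v|^2/R$ for $|u/v|\le R$ and $|v-v_0|<|v_0|$. Thus

$$|E|\le b|w|^2\qquad\text{if }|w|\le1\text{ and }|F'(x)-1|<1. \tag{3.5}$$

In particular, Lemma 3.4 applies.

Now let $x\in S(t)$, so that $|F'(x)-1|\le\varphi'(t+b)<1$. By Lemma 3.2, $\kappa\le\bar\kappa:=\theta/4+\theta^2/2$. Lemma 3.3(a) gives

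$$|w|\le0.4\theta+(1-\theta)(1+\bar\kappa)=1-d,\qquad d=0.35\theta-0.25\theta^2+0.5\theta^3 .$$

Here $0.3\theta\le d\le0.6\theta$. Consequently

$$1-|w|^2\ge d(2-0.6\theta)=\bar\kappa+\theta(0.45-1.21\theta+1.15\theta^2-0.3\theta^3)\ge\bar\kappa,$$

because $0.45-1.21\theta+0.85\theta^2$ has no real root. By (3.5), $|E|\le(1-\kappa)b$, so Lemma 3.3(b) applies.

It remains to compare the residuals. Put

$$e=b|w|\le(1-\theta)(1-0.3\theta)=1-1.3\theta+0.3\theta^2 .$$

Then $|E|\le e|w|$, and $|x^+-x|$ is bounded both by $(1+e)|w|$ and by $\eta+2b$. Since $F(x)+F'(x)(x^+-x)=F'(x)E$, Lemma 3.3(c) yields

$$|F(x^+)|\le\left[e+\tfrac59(X+2Y)(1+e)\right]|F(x)| .$$

By Lemma 3.2(b),

$$(X+2Y)(1+e)\le(\theta+\theta^2/2)(2-1.3\theta+0.3\theta^2)\le\theta(2-0.3\theta).$$

The bracket is therefore at most $1-\theta(17-12\theta)/90<1$. Induction gives (3.1), and Lemma 3.1 completes the proof. $\square$

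## 4. PROOF OF THEOREM 2

Assume the hypothesis of Theorem 2, with $\beta>0$. We use the notation of §3 with

$$A=1-r(r+1)\beta,\qquad a=A\alpha_r,\qquad\theta=\frac a{\alpha_*},\qquad b=\frac{r^2\beta}{1-r\beta},\qquad c=\frac Ar .$$

Then $1-b=A+cb$. In particular $\theta\le A\le1-b$, so (3.2) holds.

The Taylor series of $M(u,v)+u/v$ at $(0,v_0)$ consists of the terms of the series of $M$ that have degree at least two in $u$. Bounding their coefficients by powers of $\tau_M(v_0)=r/|v_0|$, we get

$$|E|\le\frac{r^2\beta|F|^2}{(1-r\beta|F|)(1-r|F'-1|)}=\frac{b|F|^2}{\left(1+\frac br(1-|F|)\right)(1-r|F'-1|)}, \tag{4.1}$$

provided $|F|\le1$ and $r|F'-1|<1$ at the point $x$.

For $1\le t\le t_*$ put

$$m=\rho+\varphi(t+b)-\varphi(t),\qquad U=b+m,\qquad V=H(t+b)=1+b-m,\qquad y=AV .$$

By (3.3), $|F|\le U$ on $S(t)$. From $\theta\le A=1-b-cb$ we obtain

$$g\ge1-y=b^2+(1-b)m+cbV>0. \tag{4.2}$$

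**Lemma 4.1.**

(a) $(2r+\frac52)\alpha_r\le1$. *Equivalently,* $c\ge2a+\frac{5a}{2r}$.

(b) $1-r\varphi'(t+b)\ge(1-y)(1+\frac52aV)$.

*Proof.* Let $q=\sqrt{r/(r+1)}$, so that $\alpha_r=(1-q)(2q-1)/q$. Part (a) follows from the identity

$$1-\left(2r+\tfrac52\right)\alpha_r=\frac{(1-q)^2(2q+5)}{2q(1+q)} .$$

For (b), let $0\le t'\le s/a$ and $\xi=at'/(1-at')$. Then $\varphi'(t')=\xi(2+\xi)$ and $aH(t')=\xi(1-\xi)/(1+\xi)$. Hence

$$\varphi'(t')=2aH(t')+\frac{(5+\xi)(1+\xi)}{(1-\xi)^2}\,(aH(t'))^2,$$

and the fraction increases with $t'$. At $t'=(1-q)/a$ we have $r\varphi'=1$ and $aH=\alpha_r$. At $t'=t+b$ we have $aH=y\alpha_r<\alpha_r$. Comparing the two points gives

$$r\varphi'(t+b)\le2r\alpha_ry+(1-2r\alpha_r)y^2=1-(1-y)\bigl(1+(1-2r\alpha_r)y\bigr).$$

By (a), $(1-2r\alpha_r)y\ge\frac52\alpha_ry=\frac52aV$. $\square$

**Lemma 4.2.** *Let $\hat\kappa=X+0.7Y$. Then $\hat\kappa<1$, $U<1$ and*

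$$U^2\le(1-\hat\kappa)\left(1+\tfrac br(1-U)\right)\bigl(1-r\varphi'(t+b)\bigr).$$

*Proof.* Lemma 3.2(b) gives $\hat\kappa<1$. Put $\delta=a(1+b)\le\alpha_r(1-b^2)$ and $a'=a/(1-\delta)$. As $t$ increases, $m$ and $\rho$ decrease, while $V$ and $m-\rho$ increase. Comparison with $t=1$ gives

$$m\le\varphi(1+b)=a'(1+b)^2,\qquad V\ge(1+b)\frac{1-2\delta}{1-\delta},\qquad\frac\rho m\le\frac{\varphi(1)}{\varphi(1+b)}\le\frac1{(1+b)^2}. \tag{4.3}$$

Thus $m\le2a(1+b)$ by Lemma 3.4. Also

$$m\le\frac{\alpha_*}{1-\alpha_*}(1+b)(1-b^2)\le0.2072\cdot\frac{32}{27}<\frac14 .$$

By Lemma 4.1(a),

$$\frac{1-U}r=c+\frac{cb-m}r\ge2a+\frac{\frac52a+2ab-m}r\ge2a .$$

In particular $U<1$. Next, (4.3) and $\delta\le(1-b^2)/5$ give

$$\tfrac52aV+2ab-\tfrac32m\ \ge\ a'\left[1+\tfrac32b-\tfrac32b^2-\delta(5+7b)\right]\ \ge\ a'b\,(0.1-0.5b+1.4b^2)\ \ge\ 0 .$$

Together with Lemma 4.1(b), these two estimates show that

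$$\left(1+\tfrac br(1-U)\right)\bigl(1-r\varphi'(t+b)\bigr)\ge(1-y)\left(1+\tfrac32m\right). \tag{4.4}$$

Lemma 4.1(a) also gives $c(1-2\delta)\ge c(1-2\alpha_r)\ge2r\alpha_rc=2a$, so that $cV\ge2a'(1+b)$. By Lemma 3.2(a) and (4.2),

$$\hat\kappa(1-y)\le\hat\kappa g\le(1-b)\rho/2+1.4\,a'b .$$

Using (4.2) and then (4.3), we find

$$(1-\hat\kappa)(1-y)\ge b^2+(1-b)\left(m-\frac\rho2\right)+a'b(0.6+2b)\ge b^2+\omega m, \tag{4.5}$$

where $\omega=(0.5+2.1b+b^2-b^3)/(1+b)^2$.

By (4.4) and (4.5), it suffices to prove $(b+m)^2\le(1+\frac32m)(b^2+\omega m)$. With $h=2b-\frac32b^2$, this reads

$$\frac{h+m}{1+\frac32m}\le\omega .$$

Since $h\le2/3$, the left side is nondecreasing in $m$. As $m<1/4$, it is at most $(8h+2)/11$. Finally,

$$(1+b)^2(11\omega-8h-2)=(3.5-11b^2+12b^4)+(3.1b-3b^3)>0,$$

because the first bracket, as a quadratic in $b^2$, has no real root. $\square$

*Proof of Theorem 2.* At $x_0=0$, (4.1) gives $|E|\le b$, so Lemma 3.4 applies. Now let $x\in S(t)$. By (4.1) and Lemma 4.2,

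$$|E|\le(1-\hat\kappa)\,b\,\frac{|F(x)|}U\le(1-\hat\kappa)b. \tag{4.6}$$

Since $\hat\kappa\ge\kappa$, Lemma 3.3(b) applies.

We estimate $F(x^+)$ by passing through the Newton point $x-w$. Lemmas 3.3(a) and 3.2(b) give

$$\ell|w|\le X(1+Y)+Y(1+Y/2)\le\tfrac43X+\tfrac76Y.$$

Hence, by Lemma 3.3(c),

$$|F(x-w)|\le\nu|F(x)|,\qquad\nu:=\tfrac{20}{27}X+\tfrac{35}{54}Y\le\min\{\tfrac23,\ 0.93\,\hat\kappa\}. \tag{4.7}$$

Let $P(t)=t+\varphi(t)=t/(1-at)$ and $\Delta=P(t+b)-P(t)$, so that $U=\rho+\Delta$. We have $|F'(x')|\le P'(|x'|)$ by (3.3), and $|x-w|\le t^++\hat\kappa b$. Integrating along the segment from $x-w$ to $x^+$ and using (4.6), we obtain

$$|F(x^+)-F(x-w)|\le\frac{|F(x)|}U\left[P(t^++b)-P(t^++\hat\kappa b)\right]. \tag{4.8}$$

Since $H'(t)\ge H'(t^++b)$, the bound $Y\le1/3$ at the point $t^+$ gives

$$P(t^++b)-P(t^+)\le\Delta+\eta b\,\varphi''(t^++b)\le\Delta+\rho/3 .$$

Since $ab\le\alpha_*/4$ and $1-at\ge1/\sqrt2$, we also have

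$$P(t^++\hat\kappa b)-P(t^+)\ge\hat\kappa bP'(t)=\hat\kappa\Delta\left(1-\frac{ab}{1-at}\right)\ge0.93\,\hat\kappa\Delta\ge\nu\Delta .$$

So the bracket in (4.8) is at most $\rho/3+(1-\nu)\Delta\le(1-\nu)U$. Adding (4.7) and (4.8) gives $|F(x^+)|\le|F(x)|$. Induction gives (3.1), and Lemma 3.1 completes the proof. $\square$

## 5. PROOF OF THEOREM 3

We first identify the algorithms covered by Chen's first condition.

**Lemma 5.1.** *The following are equivalent:*

(i) $K_M<\infty$;

(ii) $R_M>0$;

(iii) $M(u,v)=\Phi(u/v)$ *for an entire function* $\Phi(w)=-w+\sum_{j\ge2}c_jw^j$.

*In that case $|v|\tau_M(v)=K_M$ for all $v\neq0$. Moreover, for $K\ge1$ we have $K_M\le K$ if and only if $|c_j|\le C_j(K)$ for all $j\ge2$.*

*Proof.* Write $M(u,v)=-u/v+\sum_{j\ge2}m_j(v)u^j$. Under (i), $|v^jm_j(v)|\le K_M^j$. Under (ii), Cauchy's estimate gives $|v^jm_j(v)|\le R^{1-j}$ for $0<R<R_M$. A bounded analytic function on $\mathbb C\setminus\{0\}$ is constant, so either condition implies (iii).

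Under (iii), $R_M$ is the supremum of the radii $R$ such that $|w+\Phi(w)|\le|w|$ for $|w|\le R$. This is positive. Differentiation gives, with $c_1=-1$,

$$|v|\tau_M(v)=\sup_{j\ge1,\ k\ge0}\left(|c_j|\binom{j+k-1}k\right)^{1/(j+k)} .$$

This is finite because the $c_j$ are bounded and the binomial coefficient is at most $2^{j+k}$. The remaining assertions follow from the same formula. $\square$

The residuals along the orbit of an approximate zero never increase. In each example below we exhibit one step at which they do.

Let $H_n(x)=x-x^2-\dots-x^n$, where $n\geq 2$. For $\alpha,\delta>0$ consider

$$f(z)=\delta\bigl(H_n(z/\delta)-\alpha\bigr),\qquad z_0=0. \tag{5.1}$$

Here $f'(0)=1$, $\gamma=1/\delta$ and $\beta=\alpha\delta$, so $(\gamma+1)\beta=\alpha(1+\delta)$.

The polynomial $H_n$ is strictly concave on $[0,\infty)$. Let $\mu_n$ be its maximum there, attained at $\xi_n$. Since $H_n\to x-x^2/(1-x)$ locally uniformly in the unit disc, $\mu_n\to\alpha_*$. Let $x_k(\alpha)$ be the Newton iterates for $H_n-\alpha$, starting at $0$. For $0<\alpha\le\mu_n$ they increase strictly to its least positive root.

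**Lemma 5.2.** *No algorithm has a valid bound larger than $\alpha_*$.*

*Proof.* Let $T>\alpha_*$, and choose $n$ and $\mu'$ with $\mu_n<\mu'<T$. For $\alpha=\mu_n$, all Newton iterates lie in $[0,\xi_n)$. For $\alpha=\mu'$, each step from that interval moves to the right by at least $\mu'-\mu_n$.

Hence there is a least $k$ such that $x_k(\alpha)\ge\xi_n$ for some $\alpha\in[\mu_n,\mu']$. The function $x_k$ is continuous on this interval. Let $\alpha'>\mu_n$ be the least such $\alpha$. As $\alpha$ increases to $\alpha'$, the point $x_k(\alpha)$ tends to $\xi_n$ from the left, and so $x_{k+1}(\alpha)\to\infty$. For some $\alpha<\alpha'$, the Newton residual therefore increases strictly at step $k$.

Fix this $\alpha$ in (5.1). In the variable $x=z/\delta$, the step of the algorithm is

$$\delta^{-1}M\bigl(\delta(H_n(x)-\alpha),H_n'(x)\bigr).$$

As $\delta\to0$ it tends to the Newton step, locally uniformly where $H_n'\ne0$. So the increase persists for small $\delta$, while $\alpha(1+\delta)<T$. $\square$

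*Proof of Theorem 3.* Since $(\gamma+1)\beta=\alpha+\beta$, the bounds in (a) and (c) are valid by Theorems 1 and 2.

(a) If $T>R_M$, there is a pair $(u,v)$ with $|u/v|<T$ and $|u+vM(u,v)|>|u|$. The function $f(z)=u+vz$, with $z_0=0$, shows that $T$ is not valid. Lemmas 5.2 and 5.1 give the rest.

(b) By Lemma 5.1, $K_M=K$ implies $R_M\ge R(K)$. If $K=1$, then $C_j(1)=0$ for all $j\geq2$, and $M$ is Newton's method.

If $K>1$, the infimum defining $C_j(K)$ is attained. Hence

$$\Phi(w)=-w+\sum_{j=2}^LC_j(K)w^j$$

has $K_M=K$. Its radius $R_M$ solves $\sum_{j=2}^LC_j(K)R^{j-1}=1$, and so tends to $R(K)$ as $L\to\infty$. Now apply (a).

The estimates for $R(K)$ follow from $(K-1)^j\le C_j(K)\le K^j$. Here the lower bound comes from $\sum_{k\geq0}\binom{j+k-1}kK^{-k}=(1-1/K)^{-j}$.

(c) The algorithm $M(u,v)=-u/v+\sum_{j=2}^L(ru)^j$ has $\tau_M(1)=r$. For $f(z)=z$ and $z_0=\beta>1/(r(r+1))$, it gives $z_1=\sum_{j=2}^L(r\beta)^j>\beta$ when $L$ is large. So no valid bound exceeds $1/(r(r+1))$.

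It remains to exclude $T>\alpha_r$. For $r=1$, apply Lemma 5.2 to Newton's method. For $r>1$, define $\sigma_n\in(0,\xi_n)$ by $r(1-H_n'(\sigma_n))=1$. Then $H_n(\sigma_n)\to\alpha_r$, so we can choose $n$, $\alpha$, $\delta$ with

$$H_n(\sigma_n)<\alpha<\mu_n,\qquad\alpha(1+\delta)<T .$$

For $k\ge1$, $x_k(\alpha)=\alpha+O(\alpha^2)$ is a nonconstant rational function. We may thus also require that no $x_k(\alpha)$ equals $\sigma_n$. The limit of these iterates exceeds $\sigma_n$. Let $k$ be the first index with $x_k(\alpha)>\sigma_n$.

Apply to (5.1) the algorithm

$$M(u,v)=-u/v+r^2u^2\bigl(r(1-v)\bigr)^L,$$

which has $\tau_M(1)=r$. As $L\to\infty$, the added term tends uniformly to $0$ near $x_0,\dots,x_{k-1}$ and to $\infty$ near $x_k$. Hence the residual increases at step $k$ when $L$ is large.

(d) Since $A(1+B)>1-B^2$, we can fix $L$ so that $\Sigma=\sum_{k=0}^L(A(1+B))^k$ exceeds $B^{-2}$. Take $z_0=0$ and

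$$f(z)=-\beta+z+\gamma z^2,\qquad M(u,v)=-\frac uv+r^2u^2\sum_{k=0}^L\bigl(r(v-1)\bigr)^k,$$

with $r(r+1)\beta=B$ and $\beta\gamma=A\alpha_r$. Again $\tau_M(1)=r$. As $r\to\infty$, direct substitution gives

$$\frac{z_1}\beta\to1+B,\qquad\frac{f(z_1)}\beta\to B,\qquad r(f'(z_1)-1)\to A(1+B),\qquad\frac{f(z_2)}\beta\to B^3\Sigma .$$

So $f(z_2)/f(z_1)\to B^2\Sigma>1$. $\square$

## 6. NUMERICAL COMPARISON AND DISCUSSION

The table compares the bounds on $(\gamma+1)\beta$ computed in [1] with those of Theorem 3.

| Case | Bound in [1] | Best possible bound |
|---|---|---|
| $K_M=1$ (Newton's method) | 0.1423 | 0.1716 |
| $M=-u/v+u^2/v^2$ | 0.0914 | 0.1716 |
| $r=1$ | 0.0906 | 0.1716 |
| $r=2$ | 0.0274 | 0.1423 |
| $r=3$ | 0.0131 | 0.0833 |

Theorem 2 gains more than the table shows, because it weights $\alpha$ and $\beta$ separately. Consider Chen's two examples for $M=-u/v+u^2$, with a variable constant term $\varepsilon$.

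- For $f(z)=z^4-z-\varepsilon$ and $z_0=1$ we have $\gamma=2$ and $r=3$. His test accepts $|\varepsilon|$ up to about $0.0131$, while Theorem 2 accepts $|\varepsilon|\le0.1$.
- For $f(z)=ze^z+z-\varepsilon$ and $z_0=0$ we have $\gamma=1/2$ and $r=2$. The corresponding values are about $0.0365$ and $0.21$.

Chen asked whether Newton's method has the largest regions of approximate zeros. In the sense of inclusion for every $f$, it does not. Given any other algorithm $M$, choose $(u,v)$ so that $0$, $-u/v$ and $M(u,v)$ are distinct. Choose a polynomial $f$ with $f(0)=u$, $f'(0)=v$, $f(-u/v)=2u$ and a simple zero at $M(u,v)$. Then $0$ is an approximate zero for $M$ but not for Newton's method.

For regions certified by a bound on $(\gamma+1)\beta$, Newton's method is optimal by Theorem 3(a), and it ties with exactly those algorithms that have $R_M\ge\alpha_*$. It is the only algorithm for which a positive bound on $\alpha$ alone suffices. Indeed, such a bound covers all nonconstant linear functions. Then $(u+vM(u,v))/u$ is a bounded entire function of $u$ that vanishes at $0$, so it vanishes identically.

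We have not determined the full region of admissible pairs $(\alpha,\beta)$ for a fixed algorithm or a fixed $r$. It may be larger than the triangles given by Theorems 1 and 2.

## APPENDIX

*Proof of Lemma 3.2.* (a) Let $0\le t'<s/a$. Since $H''=-\varphi''$, $H'(s/a)=0$ and $\varphi''$ is increasing,

$$H'(t')^2=2\int_{t'}^{s/a}H'\varphi''\ \ge\ 2\varphi''(t')\left(\frac1\theta-H(t')\right). \tag{A.1}$$

At $t'=t+b$ this gives $\ell\le\theta H'(t+b)/(2g)\le\theta H'(t)/(2g)$, which is the bound on $X$.

Put $\xi=a(t+b)$ and $d=s-\xi>0$. A direct computation gives

$$\frac a\ell=d(1-\xi)(2-s-\xi)=d+\frac3{\sqrt2}d^2+d^3. \tag{A.2}$$

By (3.4) and the identity $s(2-s)=1/2$,

$$\ell g=\frac{2ad}{s(1-\xi)^2\left(1-\frac\xi{2-s}\right)}\le\frac{2ad}{s(1-3\xi)}\le2a,$$

where the last step uses $3s<1$. This is the bound on $Y$.

(b) We have $\rho\le\varphi(1)\le0.2072\,\theta$ and $H'(1)\ge2-(1-\alpha_*)^{-2}>0.54$. By (A.1),

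$$\frac{d\eta}{dt}=-1+\frac{\rho\,\varphi''(t)}{H'(t)^2}<0 .$$

Hence $\eta\le\varphi(1)/H'(1)\le2\theta/5$.

Next,

$$\theta H'(t)\le\theta(1-2a-3a^2)\le\theta-0.343\,\theta^2-0.088\,\theta^3\le0.57,$$

since the cubic increases on $[0,1]$. By concavity of $H$,

$$g\ge1-\theta\bigl(1-\rho+bH'(t)\bigr)\ge0.43(1-\theta)+\theta\rho .$$

Therefore $\theta g-\rho\ge(1-\theta)\bigl(0.43\,\theta-(1+\theta)\rho\bigr)\ge0$, and part (a) gives $X\le\theta^2/2$.

To bound $Y$, put $\sigma=\sqrt{1-\theta}$ and $d_0=s-at_*$. By (3.4), $d_0^2=s^2\sigma^2(d_0+1/\sqrt2)$. Solving this quadratic gives $d_0\ge2^{-1/4}s\sigma+\frac12s^2\sigma^2$. Since $ab\le\alpha_*\sigma^2(1-\sigma^2)$,

$$d\ge d_0-ab\ge0.246\,\sigma-0.129\,\sigma^2+0.171\,\sigma^4 .$$

The inequality of arithmetic and geometric means gives

$$0.023+0.023+0.171\,\sigma^3\ge0.129\,\sigma,\qquad0.123+0.123+0.171\,\sigma^3\ge0.399\,\sigma .$$

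These show that $d\ge\sigma/5$ and $d\ge0.27\,\sigma^2$, respectively. By (A.2),

$$\frac a\ell\ge d+2d^2\ge0.35\,\sigma^2\ge2\alpha_*\sigma^2 .$$

As $b\le\sigma^2$, this proves $Y\le\theta/2$. Finally,

$$Y\le\frac{a\sigma^2}d\le5\alpha_*\sigma(1-\sigma^2)\le\frac{10\,\alpha_*}{3\sqrt3}<\frac13.\qquad\square$$
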